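# Truncated Linear Regression in High Dimensions with an Unknown Truncation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated linear regression, a pair $(a,y)$ with $y=a^Tx^*+\eta$ is recorded only when $y$ belongs to a set $S\subseteq\mathbb R$. Daskalakis, Rohatgi and Zampetakis showed that, for standard Gaussian features and a *known* set $S$, a $k$-sparse $x^*\in\mathbb R^n$ can be recovered from $m$ samples with error $O(\sqrt{(k\log n)/m})$. We show that no information about $S$ is needed. For every measurable $S$ with survival probability at least $\alpha$, a nearly linear time algorithm attains error $O(\alpha^{-1}\sqrt{k\log(en/k)/m})$. This rate, including its dependence on $\alpha$, is minimax optimal even when $S$ is known.

We then allow any unknown sub-Gaussian feature distribution. If $S$ is an unknown union of $r$ intervals, we attain error $O(\sqrt{k\log(en/k)/m}+(r/m)\sqrt{\log(em/r)})$ in polynomial time. The second term is necessary up to logarithmic factors for $r\le m^{3/4}$. The best previous bound in this setting was $\mathrm{poly}(nr/\varepsilon)$ samples for error $\varepsilon$.

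## 1 Introduction

Suppose that we observe $m$ noisy Gaussian measurements $y_i=a_i^Tx^*+\eta_i$ of a $k$-sparse vector $x^*\in\mathbb R^n$. The best possible $\ell_2$ error is of order $\sqrt{k\log(en/k)/m}$ [RWY11]. If measurements are lost whenever $y_i$ falls outside a set $S$, the surviving noise is correlated with the features, and the usual estimators become biased.

When $S$ is known, the bias can be removed by maximizing the truncated likelihood. This was done efficiently in low dimensions in [DGTZ19]. The sparse case is the main theorem of Daskalakis, Rohatgi and Zampetakis [DRZ20]. For standard Gaussian features and survival probability at least $\alpha$, they obtain error $O(\sqrt{(k\log n)/m})$ with probability $1-O(1/\log n)$. The dependence on $\alpha$ is left unspecified, and the running time is $\mathrm{poly}(n,r)$ when $S$ is a given union of $r$ intervals.

Less is known when $S$ is not given. For Gaussian features, Lee, Mehrotra and Zampetakis [LMZ24] reach error $\varepsilon$ in time $n^{\mathrm{poly}(r/\varepsilon)}$, and the method of Vári-Kakas and Wiedmer [VW26] uses $n^{O(r)}/\varepsilon^2$ samples and time. Both works also allow truncation that depends on the features. The closest work to ours is that of Kouridakis, Mehrotra, Kalavasis and Caramanis [KMKC26]. They handle sub-Gaussian features with $\mathrm{poly}(nr/\varepsilon)$ samples and time, provided that $r$ is known and $\|x^*\|\le\mathrm{poly}(n)$. None of these results applies when $m\ll n$.

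A separate line of work cancels the unknown selection mechanism by a pairwise likelihood [Kal78], and it extends to sparse models [NZL17]. That loss is blind to an intercept, and its curvature can vanish as $\|x^*\|$ grows. It therefore does not give guarantees that hold uniformly over $x^*$, as those of [DRZ20] do.

**Our contribution.** We obtain the untruncated sparse rate without knowing $S$ and without any bound on $\|x^*\|$.

- In the model of [DRZ20], the set $S$ may be unknown and arbitrary. We obtain the optimal dependence on $\alpha$, exponentially small failure probability and nearly linear running time (Theorem 3.1 and Proposition 3.2).
- For the sub-Gaussian features of [KMKC26], error $\varepsilon\le 1/2$ requires only
$$O\Big(\frac{k\log(en/k)}{\varepsilon^2}+\frac r\varepsilon\sqrt{\log\frac1\varepsilon}\Big)$$
samples (Theorem 3.3). This is new even for $k=n$, and we prove a nearly matching lower bound (Proposition 3.4). With a membership oracle for $S$, the second term disappears and $S$ may again be arbitrary.

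Section 2 gives the model and Section 3 the formal results.

### 1.1 Overview of proofs and techniques

The estimator of [DRZ20] minimizes a penalized negative log-likelihood whose normalizing term is an integral over $S$. The algorithms of [LMZ24, KMKC26] first approximate $S$ and then optimize a perturbed likelihood. We avoid the normalizing term altogether. For Gaussian features there are two steps.

1. **Regressing the features on the response.** Selection on $y$ does not change the law of $a$ given $y$. This observation is classical [Law43, Gol81], and related ideas recover the *direction* of $x^*$ in single-index models [Li91, PV16]. We use it to estimate $s=\sqrt{1+\|x^*\|^2}$ to a small relative error $\epsilon$.
2. **Cancelling the error in the scale.** Multiplying an estimated direction by an estimated length gives error about $\epsilon\|x^*\|$, which is unbounded. We instead place the estimate of $s$ on both sides of a linear system, so that the large part of its error cancels. The system is solved by iterative hard thresholding [BD09].

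For general features the law of $a$ given $y$ is unknown, and we use two different steps.

3. **Comparing each response with a decoy.** We draw a point $y'$ near $y$ and ask which of the two is the real response. If both lie in $S$, the answer follows an exact logistic model. This is an instance of conditional noise-contrastive estimation [GH12, CG18]. Since $|y-y'|\le1$, decoys outside $S$ cause a bias that is nearly linear in their frequency.
4. **Learning the set from one side.** We can discard a constant fraction of the data, so we need only a set that rarely admits a decoy outside $S$. As in [KMKC26], we learn it from the observed responses. Deleting the unusually long gaps between them leaves an $O(r/m)$ fraction of bad decoys.

## 2 Truncated regression model with an unknown set

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density, and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$. The map $H_k$ keeps the $k$ entries of largest magnitude and zeroes the rest. Thus $\|g\|_{(k)}:=\|H_k(g)\|$ is the maximum of $v^Tg$ over $k$-sparse unit vectors $v$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants. For a failure probability $\delta\in(0,1/2)$, put
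$$d=k\log(en/k)+\log(1/\delta).$$
Running times count real arithmetic operations.

### 2.1 Model

Fix a $k$-sparse vector $x^*\in\mathbb R^n$, a distribution $\mathcal D$ on $\mathbb R^n$ and a measurable set $S\subseteq\mathbb R$. Samples are produced independently as follows.

1. Draw $a\sim\mathcal D$ and, independently, $\eta\sim N(0,1)$.
2. Set $y=a^Tx^*+\eta$.
3. Output $(a,y)$ if $y\in S$. If not, start again.

We use $\mathbb P_0,\mathbb E_0$ for the law before truncation and $\mathbb P,\mathbb E$ for the observed law.

**Assumption 1 (Survival probability).** $\mathbb P_0[y\in S]\ge\alpha>0$.

It follows that $\mathbb Ef\le\alpha^{-1}\mathbb E_0f$ for every nonnegative function $f$ of a sample.

**Assumption 2 (Sub-Gaussian, nondegenerate features).** Let $\bar a=\mathbb E_0a$. There are $K\ge1$ and $\rho\in(0,1]$ such that every unit vector $v$ satisfies
$$\mathbb E_0\exp\big((v^T(a-\bar a))^2/K^2\big)\le2\qquad\text{and}\qquad\mathbb E(v^Ta)^2\ge\rho.$$

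The model of [DRZ20] is Assumption 1 with $\mathcal D=N(0,I)$. Assumptions 1 and 2 are those of [KMKC26], without their bound on $\|x^*\|$.

## 3 Efficient recovery at the optimal rate

### 3.1 Gaussian features

**Theorem 3.1.** *Let $\mathcal D=N(0,I)$, let $S$ be any measurable set satisfying Assumption 1, and let $m\ge Cd/\alpha^2$. Algorithm 1 receives only $k$ and $m$ samples. With probability at least $1-\delta$, it runs in time $O(mn\log(m(2+\|x^*\|)))$ and outputs $\hat x$ with*
$$\|\hat x-x^*\|\le\frac C\alpha\sqrt{\frac{k\log(en/k)+\log(1/\delta)}m}.$$
*If $S$ is a half-line, the same holds with $\alpha$ replaced by $1/2$, however small the survival probability is.*

For general sets the factor $1/\alpha$ cannot be improved.

**Proposition 3.2.** *Let $\mathcal D=N(0,I)$, $\alpha\le1/2$, $S=[-2\alpha,2\alpha]$, $k\le n/8$ and $m\ge k\log(en/k)/\alpha^4$. For every estimator there is a $k$-sparse $x^*$, satisfying Assumption 1, on which its error is at least $c\alpha^{-1}\sqrt{k\log(en/k)/m}$ with probability at least $1/2$.*

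### 3.2 Sub-Gaussian features

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal D$ is unknown. Consider either of the following cases.*

*(a) $S$ is any measurable set, and we may make one membership query per sample. Put $\Delta=\sqrt{d/m}$.*

*(b) $S$ is an unknown union of at most $r\le m$ intervals. Put*
$$\Delta=\sqrt{\frac dm}+\frac rm\sqrt{\log\frac{em}r}.$$

*There is $B=\mathrm{poly}(K/(\alpha\rho))$ such that, if $B\Delta\le1$, then Algorithm 2 on $2m$ samples outputs $\hat x$ with $\|\hat x-x^*\|\le B\Delta$ with probability at least $1-\delta$. Its running time is polynomial in $m$, $n$ and $\log(2+\max_i(\|a_i\|+|y_i|))$. It uses $k,\delta,\alpha,K,\rho$, but not $r$.*

The first term in (b) is needed even without truncation [RWY11]. The second is needed as well.

**Proposition 3.4.** *Let $n\ge k\ge2$, $m\ge C$ and $1\le r\le m^{3/4}$. For every estimator that sees only $m$ samples, there is an instance of case (b) with $\alpha=1/3$, $K=3$ and $\rho=1/7$ on which its error is at least $cr/(m\log^2m)$ with probability at least $1/3$.*

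For $r\le m^{3/4}$, the bound in (b) is therefore optimal up to a factor $\log^{5/2}m$ in its second term. We do not determine the optimal rate for larger $r$. Both lower bounds are proved in Appendix C.

## 4 The estimation algorithms

**Algorithm 1 (Gaussian features).** Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$, and let $Y=(y_1,\dots,y_m)^T$.

1. Define
$$b=\frac{A^TY}{\|Y\|^2},\qquad\hat\Sigma=\frac{A^TA-\|Y\|^2bb^T}{m-1}.$$
2. Let $t=\|b\|_{(k)}$, $\hat v=H_k(b)/t$ and $g=\hat v^T\hat\Sigma\hat v$. Set $\hat s^2=1/g$ if $g\ge1/2$, and $\hat s^2=(1-g)/t^2$ otherwise.
3. Let $M=\hat\Sigma+\hat s^2bb^T$ and $x^{(0)}=0$. Perform $T=\lceil\log_2(2m\hat s)\rceil$ updates
$$x^{(j+1)}=H_k\big(x^{(j)}-Mx^{(j)}+\hat s^2b\big),$$
and output $x^{(T)}$.

The matrices $\hat\Sigma$ and $M$ are never formed. Multiplying a vector by either costs $O(mn)$.

**Algorithm 2 (sub-Gaussian features).** Call $I_j=[j,j+1)$, for $j\in\mathbb Z$, a *cell*. For large enough constants $C_2,C_3\ge1$, set
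$$\sigma=2K\sqrt{\log_2(2/\alpha)},\quad\rho_*=\frac\rho{4\sigma^2},\quad p=\frac{\rho_*^2}{32\sigma^4},\quad\nu=C_2\sigma\sqrt{\frac dm},\quad\theta=\frac{C_3}{p^2}.$$

1. Set aside $m$ *pilot* samples. In case (a), let $W=S$. In case (b), let $N_j$ be the number of pilot responses in $I_j$. When $N_j\ge1$, removing these points splits $I_j$ into intervals, called *gaps*. Delete every gap of $I_j$ longer than $\theta/N_j$, and let $W$ be what remains of $\mathbb R$.
2. For each of the other samples $(a_i,y_i)$, $1\le i\le m$, draw a decoy $y_i'$ uniformly from the cell containing $y_i$. Put $D_i=(y_i'-y_i)\mathbf 1\{y_i,y_i'\in W\}$.
3. With $\psi(t)=\log(1+e^t)$, define
$$\mathcal L(x)=\frac1m\sum_{i=1}^m\psi\Big(D_i\Big(a_i^Tx-\frac{y_i+y_i'}2\Big)\Big),\qquad F(x)=\mathcal L(x)+\frac{2\nu}{\sqrt k}\|x\|_1.$$
Output any $\hat x$ with $F(\hat x)\le\min F+\nu^2$.

## 5 Overview of the proofs

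This section deduces the two theorems from six lemmas, which are proved in Appendices A and B.

### 5.1 Recovery with Gaussian features

Put
$$s=\sqrt{1+\|x^*\|^2},\qquad u=x^*/s,\qquad\Sigma=I-uu^T.$$
Direct calculation gives
$$\|u\|^2=1-s^{-2},\qquad u^Tx^*=s-s^{-1},\qquad\Sigma x^*=u/s,\qquad x^{*T}\Sigma x^*=\|u\|^2\le1.\tag{1}$$
Before truncation, the vector $a-yu/s$ has law $N(0,\Sigma)$ and is uncorrelated with $y$. By joint Gaussianity it is independent of $y$, so conditioning on $y\in S$ does not affect it. Hence the observed data satisfy
$$A=Yu^T/s+G,\tag{2}$$
where $G$ is independent of $Y$ and has independent $N(0,\Sigma)$ rows.

Let $\xi=sb-u$. Let $\mathcal V$ consist of all $2k$-sparse unit vectors together with $x^*$ itself. The last inequality in (1) lets us treat $x^*$ like a unit vector, however long it is.

**Lemma 5.1.** *There is $C_1\ge1$ such that, under the hypotheses of Theorem 3.1 and with $\epsilon=C_1\alpha^{-1}\sqrt{d/m}$, the following holds with probability at least $1-\delta$:*
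$$|v^T\xi|\le\epsilon\quad\text{and}\quad|v^T(\hat\Sigma-\Sigma)v'|\le\epsilon\qquad\text{for all }v,v'\in\mathcal V.\tag{3}$$

Taking $C$ large in Theorem 3.1 makes $\epsilon\le1/60$. The rest of the argument is deterministic.

**Lemma 5.2.** *If (3) holds with $\epsilon\le1/60$, then $|\hat s^2/s^2-1|\le10\epsilon$.*

**Lemma 5.3.** *If (3) holds with $\epsilon\le1/60$, then every $2k$-sparse $h$ satisfies $\|(M-I)h\|_{(2k)}\le14\epsilon\|h\|$. Moreover, $\|Mx^*-\hat s^2b\|_{(2k)}\le14\epsilon$.*

**Proof of Theorem 3.1.** Assume (3). Let $z=x^{(j)}-Mx^{(j)}+\hat s^2b$, and let $J$ be the union of the supports of $x^{(j+1)}$ and $x^*$. Since $x^{(j+1)}$ is a closest $k$-sparse vector to $z$, we have $\|x^{(j+1)}-z_J\|\le\|x^*-z_J\|$. Therefore $\|x^{(j+1)}-x^*\|\le2\|z-x^*\|_{(2k)}$. Now
$$z-x^*=(I-M)(x^{(j)}-x^*)-(Mx^*-\hat s^2b),$$
so Lemma 5.3 gives
$$\|x^{(j+1)}-x^*\|\le\tfrac12\|x^{(j)}-x^*\|+28\epsilon.$$
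By Lemma 5.2, $s/2\le\hat s\le2s$. Hence
$$\|x^{(T)}-x^*\|\le2^{-T}s+56\epsilon\le1/m+56\epsilon\le57\epsilon.$$
There are $O(\log(ms))$ updates, each costing $O(mn)$. ∎

### 5.2 Recovery with sub-Gaussian features

Call a fixed set $W$ a *$\beta$-surrogate* if a fresh observed response $y$ and its decoy $y'$ satisfy
$$\mathbb P[y\notin W]\le p\qquad\text{and}\qquad\mathbb P[y'\in W\setminus S]\le\beta.$$
The set $S$ itself is a $0$-surrogate.

**Lemma 5.4.** *In case (b), suppose that $m\ge\theta\log(4/\delta)$. With probability at least $1-\delta/2$ over the pilot samples, $W$ is a $\beta$-surrogate with $\beta=(40\theta r+16d)/m$.*

Since $\bar a$ may be large, we work in the norm $\|h\|_*=\|h\|+|\bar a^Th|$. Define $\omega(\beta)=\beta\sqrt{\log(e/\beta)}$ on $[0,1]$, with $\omega(0)=0$. This function is increasing, $\omega(\beta)/\beta$ is decreasing, and $\omega(\beta)\le\sqrt\beta$. In the next two lemmas, $W$ is a fixed $\beta$-surrogate with $\beta\le1$.

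**Lemma 5.5 (Gradient).** *With probability at least $1-\delta/4$, every $h\in\mathbb R^n$ satisfies*
$$|h^T\nabla\mathcal L(x^*)|\le\nu\big(\|h\|_*+\|h\|_1/\sqrt k\big)+\sigma\omega(\beta)\|h\|_*.$$

Write $\mathcal B(h)=\mathcal L(x^*+h)-\mathcal L(x^*)-h^T\nabla\mathcal L(x^*)$, which is nonnegative by convexity.

**Lemma 5.6 (Curvature).** *There is $\kappa\in(0,1]$ with $1/\kappa\le\mathrm{poly}(K/(\alpha\rho))$ and the following property. Fix $\Lambda\ge1$ with $\Lambda\nu\le\kappa$, and let*
$$\mathcal C=\{v:\|v\|_*=1,\ 1+\|v\|_1/\sqrt k\le\Lambda\}.$$
*With probability at least $1-\delta/4$, we have $\mathcal B(Rv)\ge\kappa R^2$ for all $v\in\mathcal C$ and $R\in[0,1]$.*

We combine these by the restricted strong convexity argument of [NRWY12]. The bias term in Lemma 5.5 does not involve $\|h\|_1$, which is why the penalty need not depend on $r$.

**Proof of Theorem 3.3.** Set $B=(7C_2+40\theta)\sigma/\kappa$. In case (a), take $\beta=0$. In case (b), the condition $B\Delta\le1$ gives $m\ge B^2d\ge\theta\log(4/\delta)$. We may therefore condition on pilot samples for which the conclusion of Lemma 5.4 holds. Then $\beta\le40\theta\Delta\le1$, and the properties of $\omega$ give
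$$\omega(\beta)\le40\theta\,\omega(r/m)+16\,\omega(d/m)\le40\theta\Delta.$$
In both cases,
$$R:=\frac{7\nu+\sigma\omega(\beta)}\kappa\le B\Delta\le1.$$
Put $\Lambda=7+\sigma\omega(\beta)/\nu$, so that $\Lambda\nu=\kappa R\le\kappa$. Assume the events of Lemmas 5.5 and 5.6. The total failure probability is at most $\delta$.

Suppose that $\|\hat x-x^*\|_*>R$. By convexity, there is $h$ with $\|h\|_*=R$ and $F(x^*+h)\le F(x^*)+\nu^2$. Sparsity gives $\|x^*\|_1-\|x^*+h\|_1\le2\sqrt kR-\|h\|_1$. Together with Lemma 5.5 and $\nu\le R$, this yields
$$\mathcal B(h)+\nu\|h\|_1/\sqrt k\le(6\nu+\sigma\omega(\beta))R.$$
Since $\mathcal B(h)\ge0$, we get $h/R\in\mathcal C$. Lemma 5.6 now gives $\kappa R^2\le(6\nu+\sigma\omega(\beta))R<\kappa R^2$, a contradiction. Thus $\|\hat x-x^*\|\le R\le B\Delta$.

For the running time, $W$ is found by sorting. The function $F$ is convex, has explicit subgradients, and has Lipschitz constant at most $\max_i\|a_i\|+2\nu\sqrt n$. Its minimizers have norm at most $\sqrt kF(0)/(2\nu)$, where $F(0)\le2+\max_i|y_i|$. As $m^{-1/2}\le\nu\le1$, the ellipsoid method reaches accuracy $\nu^2$ in the stated time. ∎

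## References

- [BD09] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CG18] C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- [DGTZ19] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Computationally and statistically efficient truncated regression. *COLT*, 2019.
- [DRZ20] C. Daskalakis, D. Rohatgi and M. Zampetakis. Truncated linear regression in high dimensions. arXiv:2007.14539, 2020.
- [DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [GH12] M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
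- [Gol81] A. Goldberger. Linear regression after selection. *J. Econometrics*, 1981.
- [Kal78] J. Kalbfleisch. Likelihood methods and nonparametric tests. *JASA*, 1978.
- [KMKC26] A. Kouridakis, A. Mehrotra, A. Kalavasis and C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.
- [Law43] D. Lawley. A note on Karl Pearson's selection formulae. *Proc. Roy. Soc. Edinburgh A*, 1943.
- [Li91] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
- [LMZ24] J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
- [Men15] S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- [NRWY12] S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.
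- [NZL17] Y. Ning, T. Zhao and H. Liu. A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.*, 2017.
- [PV16] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 2016.
- [RH23] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics*. Lecture notes, 2023.
- [RWY11] G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 2011.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [VW26] A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
- [WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Omitted proofs for Gaussian features

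### A.1 Proof of Lemma 5.1

Before truncation, $y/s\sim N(0,1)$. Hence
$$\mathbb P[|y|\le\alpha s/2]\le\alpha^{-1}\cdot\alpha/\sqrt{2\pi}\le2/5.\tag{4}$$
This is our only use of Assumption 1. For a half-line, (4) holds with $\alpha=1/2$. Indeed, either the survival probability is at least $1/2$, or the observed $|y|/s$ stochastically dominates $|N(0,1)|$.

By (4) and Hoeffding's inequality, at least half of the responses exceed $\alpha s/2$ in magnitude, except with probability $e^{-m/50}\le\delta/2$. Condition on such a $Y$. Then $\|Y\|^2\ge\alpha^2s^2m/8$.

Write $G=Z\Sigma^{1/2}$ with $Z$ a standard Gaussian matrix. Let the columns of $Q$ be an orthonormal basis of $Y^\perp$. The vector $z_0=Z^TY/\|Y\|$ and the $(m-1)\times n$ matrix $Z_1=Q^TZ$ are standard Gaussian. Since $\hat\Sigma=A^TQQ^TA/(m-1)$, equation (2) gives
$$\xi=\frac s{\|Y\|}\Sigma^{1/2}z_0,\qquad\hat\Sigma-\Sigma=\Sigma^{1/2}\Big(\frac{Z_1^TZ_1}{m-1}-I\Big)\Sigma^{1/2}.$$

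For $J\subseteq[n]$ of size $\min(4k,n)$, let $E_J=\Sigma^{1/2}(\mathbb R^J+\mathbb Rx^*)$. This space has dimension at most $5k$. By Gaussian concentration and the singular value bounds of [DS01], the following both hold with probability at least $1-3e^{-\ell^2/2}$:

- the projection of $z_0$ onto $E_J$ has norm at most $\sqrt{5k}+\ell$;
- the singular values of $Z_1$ restricted to $E_J$ lie within $\sqrt{5k}+\ell$ of $\sqrt{m-1}$.

There are at most $(en/k)^{4k}$ sets $J$. With $\ell$ a large constant multiple of $\sqrt d$, these events hold for all $J$ with probability at least $1-\delta/2$.

For $v,v'\in\mathcal V$, the vectors $\Sigma^{1/2}v$ and $\Sigma^{1/2}v'$ lie in a common $E_J$. They have norm at most $1$, by $\Sigma\preceq I$ and (1). Thus $|v^T\xi|=O(\alpha^{-1}\sqrt{d/m})$ and $|v^T(\hat\Sigma-\Sigma)v'|=O(\sqrt{d/m})$. ∎

### A.2 Proof of Lemma 5.2

We have $st=\|u+\xi\|_{(k)}=\hat v^T(u+\xi)$, and $u$ is $k$-sparse. By (3), $st$ is within $\epsilon$ of both $\|u\|$ and $\hat v^Tu$. Since $\|u\|\le1$,
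$$|(\hat v^Tu)^2-\|u\|^2|\le4\epsilon,\qquad|s^2t^2-(\hat v^Tu)^2|\le3\epsilon.$$
Also $|g-1+(\hat v^Tu)^2|\le\epsilon$ by (3). Using (1), we obtain
$$|g-s^{-2}|\le5\epsilon,\qquad|s^2t^2-(1-g)|\le4\epsilon.$$
If $g\ge1/2$, then $|\hat s^2/s^2-1|=|s^{-2}-g|/g\le10\epsilon$. If $g<1/2$, then $s^2t^2\ge1/2-4\epsilon\ge2/5$, and so $|\hat s^2/s^2-1|\le4\epsilon/(s^2t^2)\le10\epsilon$. ∎

### A.3 Proof of Lemma 5.3

Put $\chi=\hat s^2/s^2$ and $\tilde u=u+\xi=sb$. Then $|\chi-1|\le10\epsilon$, $\chi\le7/6$ and $\|\tilde u\|_{(2k)}\le1+\epsilon$. We can write
$$M-I=(\hat\Sigma-\Sigma)+(\chi-1)\tilde u\tilde u^T+(u\xi^T+\xi u^T+\xi\xi^T).$$
For $2k$-sparse unit vectors $v,v'$, it follows that
$$|v^T(M-I)v'|\le\epsilon+10\epsilon(1+\epsilon)^2+2\epsilon+\epsilon^2\le14\epsilon.$$
This proves the first claim.

For the second, $\hat s^2b=\chi s\tilde u$, so (1) gives
$$\begin{aligned}Mx^*-\hat s^2b&=\hat\Sigma x^*+\chi\tilde u\,(u^Tx^*-s+\xi^Tx^*)\\&=(\hat\Sigma-\Sigma)x^*+\frac{(1-\chi)u-\chi\xi}s+\chi(\xi^Tx^*)\tilde u.\end{aligned}$$
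The terms of order $s$ have cancelled. As $x^*\in\mathcal V$ and $s\ge1$, the $\|\cdot\|_{(2k)}$ norm of the last line is at most
$$\epsilon+10\epsilon+\tfrac76\epsilon+\tfrac76\epsilon(1+\epsilon)\le14\epsilon.\qquad∎$$

## B Omitted proofs for sub-Gaussian features

### B.1 Proof of Lemma 5.4

*The deleted mass.* At most $N_j/\theta$ gaps are deleted from $I_j$. So $\mathbb R\setminus W$ is a union of at most $m/\theta$ intervals, and it contains no pilot response. Such unions form a class of VC dimension $V\le2m/\theta$.

The VC inequality [Ver18, Chapter 8], with the bounded differences inequality, says that empirical and true probabilities differ by at most $C\sqrt{(V+\log(4/\delta))/m}$ throughout the class, with probability at least $1-\delta/4$. On this event, $\mathbb P[y\notin W]\le C\sqrt{3/\theta}\le p$, provided that $C_3$ is large.

*The bad decoys.* Let $\pi_j=\mathbb P[y\in I_j]$. Then
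$$\mathbb P[y'\in W\setminus S]=\sum_j\pi_j\,|(I_j\cap W)\setminus S|.\tag{5}$$
Call each component of $\mathbb R\setminus S$ a *hole*. There are at most $r+1\le2r$ holes. Let $r_j$ be the number of holes meeting $I_j$, and let $\mathcal J=\{j:\pi_j>0,\ r_j>0\}$. This set is deterministic, and only its members contribute to (5). A hole contains all but at most two of the cells that it meets, and a cell inside a hole has $\pi_j=0$. Therefore $\sum_{j\in\mathcal J}r_j\le4r$, and $\mathcal J$ has at most $4r$ elements.

If $N_j\ge1$, the part of any hole inside $I_j$ lies within a single gap. That gap is either deleted or has length at most $\theta/N_j$. Hence the cells $j\in\mathcal J$ with $N_j\ge m\pi_j/2$ contribute at most $\sum_j\pi_jr_j\theta/N_j\le8\theta r/m$ to (5).

The other cells of $\mathcal J$ form a set $J$. They contribute at most $\pi(J):=\sum_{j\in J}\pi_j$, and they satisfy $\sum_{j\in J}N_j\le m\pi(J)/2$. For each fixed subset $J$, the last inequality has probability at most $e^{-m\pi(J)/8}$ by the Chernoff bound. A union bound over at most $2^{4r}$ subsets shows that
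$$\pi(J)\le8(4r+\log(4/\delta))/m$$
with probability at least $1-\delta/4$. Adding the two contributions, and using $\theta\ge1$ and $\log(4/\delta)\le2d$, proves the lemma. ∎

### B.2 Properties of the observed features

For a unit vector $v$, we have $\mathbb E\exp((v^T(a-\bar a))^2/K^2)\le2/\alpha$. Jensen's inequality then gives $\|v^T(a-\bar a)\|_{\psi_2}\le\sigma/2$ under the observed law. Consequently, for every $v\in\mathbb R^n$,
$$\|v^Ta\|_{\psi_2}\le\sigma\|v\|_*,\qquad\mathbb E(v^Ta)^2\ge\rho_*\|v\|_*^2.\tag{6}$$
The first bound is the triangle inequality, using $\sigma\ge2$. For the second, write $\ell^2=\mathbb E(v^Ta)^2$. Then $\|v\|\le\ell/\sqrt\rho$ and $|\bar a^Tv|\le\ell+(\sigma/2)\|v\|$, so $\|v\|_*\le2\sigma\ell/\sqrt\rho$.

**Lemma B.1.** *Let $(\zeta_i,a_i)_{i\le m}$ be i.i.d., where $|\zeta_i|\le1$ and $a_i$ has the observed law. Put $X=\frac1m\sum_i(\zeta_ia_i-\mathbb E\zeta_ia_i)$. There is a random variable $V\ge0$ with $\mathbb EV\le\nu$ and $\mathbb P[V>\nu]\le\delta/4$ such that*
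$$|h^TX|\le V\big(\|h\|_*+\|h\|_1/\sqrt k\big)\qquad\text{for all }h.$$

*Proof.* Write $X=X'+\bar\zeta\bar a$, where $\bar\zeta=\frac1m\sum_i(\zeta_i-\mathbb E\zeta_i)$ and $X'$ is the centered average of the vectors $\zeta_i(a_i-\bar a)$. Take $V=\|X'\|_{(k)}+|\bar\zeta|$. Entries of $X'$ outside its largest $k$ have magnitude at most $\|X'\|_{(k)}/\sqrt k$. Hence $|h^TX'|\le\|X'\|_{(k)}(\|h\|+\|h\|_1/\sqrt k)$, which gives the displayed bound.

By the sub-Gaussian Hoeffding inequality [Ver18, Chapter 2], both $\bar\zeta$ and $v^TX'$, for any fixed unit $v$, have $\psi_2$ norm $O(\sigma/\sqrt m)$. Take a $1/2$-net of the unit sphere on each support of size $k$. These nets have at most $(5en/k)^k$ points in total, and $\|X'\|_{(k)}$ is at most twice the maximum of $v^TX'$ over them. A union bound gives
$$\mathbb P\Big[V>C\sigma\sqrt{(k\log(en/k)+\ell)/m}\Big]\le e^{-\ell}\qquad(\ell\ge0).$$
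Both claims about $V$ follow when $C_2$ is large. ∎

### B.3 Proof of Lemma 5.5

Let $t_i=D_i(a_i^Tx^*-(y_i+y_i')/2)$ and $\zeta_i=\psi'(t_i)D_i$. Then $|\zeta_i|\le1$ and $\nabla\mathcal L(x^*)=\frac1m\sum_i\zeta_ia_i$. By Lemma B.1, it suffices to show that $|\mathbb E[\zeta\,h^Ta]|\le\sigma\omega(\beta)$ when $\|h\|_*=1$.

Condition on $a$, and put $\mu=a^Tx^*$. The pair $(y,y')$ has density proportional to $\varphi(y-\mu)\mathbf 1\{y\in S,\ \lfloor y\rfloor=\lfloor y'\rfloor\}$. When $y,y'\in W$, we have $e^t=\varphi(y'-\mu)/\varphi(y-\mu)$. Since $\psi'(t)=e^t/(1+e^t)$, the quantity $\mathbb E[\zeta\mathbf 1\{y'\in S\}\mid a]$ is proportional to
$$\iint_{y,y'\in W\cap S,\ \lfloor y\rfloor=\lfloor y'\rfloor}(y'-y)\,\frac{\varphi(y-\mu)\varphi(y'-\mu)}{\varphi(y-\mu)+\varphi(y'-\mu)}\,dy\,dy'.$$
The domain is symmetric and the integrand is antisymmetric, so the integral is zero.

Only the event $E=\{y'\in W\setminus S\}$ can therefore contribute to the mean. If $\mathbb P[E]>0$, Jensen's inequality and (6) give
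$$\exp\big(\mathbb E[\,|h^Ta|\mid E\,]^2/\sigma^2\big)\le2/\mathbb P[E].$$
Thus $|\mathbb E[\zeta\,h^Ta]|\le\mathbb E[|h^Ta|\mathbf 1_E]\le\sigma\omega(\mathbb P[E])\le\sigma\omega(\beta)$. ∎

### B.4 Proof of Lemma 5.6

We use Mendelson's small-ball method [Men15]. Set
$$L=\sqrt{2\log\frac2{\alpha p}},\quad w=\frac{\alpha p}2,\quad q=\frac{pw}2,\quad\tau=\frac{w\sqrt{\rho_*}}{12},\quad\kappa=\frac{q\tau^2e^{-L-1}}{16}.$$
Since $e^L\le e^{(1+L^2)/2}=2\sqrt e/(\alpha p)$, the quantity $1/\kappa$ is polynomially bounded as claimed. Let $z_i=D_i\mathbf 1\{|\eta_i|\le L\}a_i$.

**(i) A single direction.** Fix $v$ with $\|v\|_*=1$. By (6), $\mathbb E(v^Ta)^4\le2\sigma^4$. The Paley–Zygmund inequality gives
$$\mathbb P[(v^Ta)^2\ge\rho_*/2]\ge\rho_*^2/(8\sigma^4)=4p.$$
Let $W_0$ be the union of those sets $W\cap I_j$ that have measure less than $w$. The supremum of a function on a cell is at most its integral there plus its variation there. So for every $\mu$,
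$$\int_{W_0}\varphi(y-\mu)\,dy\le w\sum_j\sup_{y\in I_j}\varphi(y-\mu)\le w(1+2\varphi(0))\le2w.$$
Hence $\mathbb P[y\in W_0]\le2w/\alpha=p$. We also have $\mathbb P[y\notin W]\le p$ and $\mathbb P[|\eta|>L]\le2e^{-L^2/2}/\alpha=p$.

With probability at least $p$, therefore, $(v^Ta)^2\ge\rho_*/2$, $|\eta|\le L$ and $y\in W\setminus W_0$. Given such a sample, the decoy lies in $W$ at distance at least $w/4$ from $y$ with probability at least $w/2$. It follows that
$$\mathbb P[|v^Tz|\ge2\tau]\ge q.$$

**(ii) All directions in $\mathcal C$.** Let $f(t)=\min\{1,(|t|/\tau-1)_+\}$. This function is $1/\tau$-Lipschitz and satisfies $\mathbf 1\{|t|\ge2\tau\}\le f(t)\le\mathbf 1\{|t|\ge\tau\}$. Define
$$\Phi=\sup_{v\in\mathcal C}\Big(\mathbb Ef(v^Tz)-\frac1m\sum_if(v^Tz_i)\Big).$$
Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction [BLM13, Chapter 11], followed by Lemma B.1, give
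$$\mathbb E\Phi\le\frac2\tau\,\mathbb E\sup_{v\in\mathcal C}\frac1m\sum_i\varepsilon_iv^Tz_i\le\frac{2\Lambda\nu}\tau.$$
By the bounded differences inequality, with probability at least $1-\delta/4$,
$$\Phi\le\frac{2\Lambda\nu}\tau+\sqrt{\frac{\log(4/\delta)}{2m}}\le\frac{3\Lambda\nu}\tau\le\frac{3\kappa}\tau\le\frac q2.$$
On this event, each $v\in\mathcal C$ has at least $qm/2$ indices $i$ with $|v^Tz_i|\ge\tau$.

**(iii) Curvature.** For such an index, $z_i=D_ia_i$ and $|t_i|\le L+1/2$, with $t_i$ as in Section B.3. Moving from $x^*$ to $x^*+Rv$ changes the argument of $\psi$ by at least $\tau R$ in magnitude.

The remainder $\psi(t+\ell)-\psi(t)-\psi'(t)\ell$ is nonnegative and grows as $\ell$ moves away from zero. Also $\psi''(t)\ge e^{-|t|}/4$ and $\tau R\le1/2$. Each such index therefore contributes at least $e^{-L-1}\tau^2R^2/8$ to $m\mathcal B(Rv)$, and the other indices contribute nonnegative amounts. Summing gives $\mathcal B(Rv)\ge\kappa R^2$. ∎

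## C Lower bounds

### C.1 Proof of Proposition 3.2

For $k\le n/8$, the sparse Varshamov–Gilbert lemma [RH23, Chapter 4] gives at least $(1+n/(2k))^{k/8}$ binary vectors of weight $k$ at pairwise Hamming distance at least $k/2$. If this family has fewer than eight members, use eight vectors with disjoint supports instead. After normalization we have $N\ge8$ unit vectors that are $k$-sparse and at pairwise distance at least $1/2$, with $\log N\ge c_0k\log(en/k)$.

Scale them to length $R=c_1\alpha^{-1}\sqrt{k\log(en/k)/m}$, where $c_1\le1$, and choose $x^*$ uniformly among them. The hypothesis on $m$ gives $R\le\alpha$, so $s^2\le5/4$. For $Z\sim N(0,1)$, the map $t\mapsto\Pr[|Z|\le t]$ is concave on $[0,\infty)$. Hence the survival probability is
$$\Pr[|Z|\le2\alpha/s]\ge2\alpha\Pr[|Z|\le2/\sqrt5]\ge\alpha.$$

All candidates give the same law to $y$. Take as a reference distribution this law for $y$ together with an independent $a\sim N(0,I)$. By (2), the Kullback–Leibler divergence of one sample from the reference is
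$$\frac12\Big(\frac{\|u\|^2\,\mathbb Ey^2}{s^2}-\|u\|^2-\log(1-\|u\|^2)\Big)\le\frac12(4\alpha^2R^2+R^4)\le\frac52\alpha^2R^2.$$
For small $c_1$, the mutual information between $x^*$ and the $m$ samples is thus at most $(\log N)/6$. By Fano's inequality, any rule misidentifies $x^*$ with probability at least $1-1/6-\log2/\log8=1/2$. An estimate with error below $R/4$ would identify it. ∎

### C.2 Proof of Proposition 3.4

We construct two random instances whose intercepts differ by $\epsilon=c_0r/(m\log^2m)$ and whose samples are nearly indistinguishable. The use of Poissonization and Chebyshev moment matching follows the lower bound for support size in [WY19].

Notation in this subsection is local, and $o(1)$ refers to $m\to\infty$, uniformly in $r\le m^{3/4}$. Put
$$w=m^{-1/4},\qquad\ell=2\sqrt{\log m},\qquad J=\lceil\log m\rceil,\qquad Q_h=N(h\epsilon,1)\quad(h=0,1).$$
Note that $\epsilon\le c_0w/\log^2m$. A *bin* is an interval $[iw,(i+1)w)$, $i\in\mathbb Z$, contained in $[-\ell,\ell]$.

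**Moment matching.** Let $t_0,\dots,t_J$ be the extremal points of the Chebyshev polynomial $T_J$ rescaled to $[J^{-2},1]$. Let $L_0,\dots,L_J$ be the Lagrange basis for these nodes. The numbers $L_i(0)$ alternate in sign, so interpolating the rescaled $T_J$ gives
$$\sum_i|L_i(0)|=T_J\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9.$$
Put $\gamma_i=L_i(0)e^{t_i}/t_i$. Interpolating the monomials of degree at most $J$ gives
$$\sum_i\gamma_ie^{-t_i}t_i^j=\mathbf 1\{j=1\}\qquad(1\le j\le J+1).\tag{7}$$
Moreover, $\sum_it_i|\gamma_i|\le25$ and $\sum_i|\gamma_i|\le25J^2$. For each bin $I$, let $\mu_1(I,i)$ and $\mu_0(I,i)$ be the positive and negative parts of $2m(Q_0(I)-Q_1(I))\gamma_i$.

**An idealized experiment.** Under hypothesis $h$, create independently a $\mathrm{Poisson}(\mu_h(I,i))$ number of *atoms* of each type $(I,i)$. Give each atom an independent uniform *label* in $[-1,1]$ and the weight $t_i/Q_h(I)$.

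Given this configuration, draw $U$ from the normalized mixture of the uniform law on $[-1,1]$, with weight $2m$, and the point masses at the labels, with their weights. Independently draw $Z\sim Q_h$. Discard $(U,Z)$ if $U$ is the label of an atom whose bin does not contain $Z$. The law of a surviving pair is proportional to
$$\Pi=2m\,\mathrm{Unif}[-1,1]\otimes Q_h+\sum_{\text{atoms}}t_i\,\delta_{\text{label}}\otimes Q_h(\cdot\mid I).$$

Since $\sum_I|Q_0(I)-Q_1(I)|\le\epsilon$, the expected number of atoms is at most $50m\epsilon J^2$. This is at most $r/100$ for small $c_0$. On $[-\ell,\ell]$, the density ratio of $Q_0$ and $Q_1$ is $1+O(\epsilon\ell)$. There are at most $2\ell/w$ bins, so the expected total weight of the atoms is $O(m\epsilon\ell^2/w)=o(m)$.

By Markov's inequality, with probability at least $0.95$ there are fewer than $r/2$ atoms and their total weight is at most $2m$. Call such a configuration *good*. In a good configuration the survival probability is at least $1/2$, and the uniform component carries at least half of $\Pi$.

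**Indistinguishability.** Observe a Poisson process of intensity $\Pi$. It has at least $m$ points with probability $1-o(1)$. Given the configuration and the number of points, they are independent surviving pairs. It therefore suffices to compare the laws of this process under the two hypotheses, averaged over configurations.

Group the points by their value of $U$. Remove the points whose $Z$ lies in no bin, and the groups with more than $J+1$ points. The probability that anything is removed is at most $O(1/m)+r/(J+2)!=o(1)$.

For $1\le j\le J+1$, let $X_{I,j}$ count the groups of size $j$ in bin $I$. By Poisson thinning, these counts are independent Poisson variables with means
$$2mQ_h(I)\mathbf 1\{j=1\}+\sum_i\mu_h(I,i)\,e^{-t_i}t_i^j/j!\,.$$
By (7), these means do not depend on $h$. Given the counts, the groups have independent uniform values of $U$, and the values of $Z$ are independent with laws $Q_h(\cdot\mid I)$.

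The law $Q_1(\cdot\mid I)$ is the tilt of $Q_0(\cdot\mid I)$ by $e^{\epsilon Z}$. Hoeffding's lemma bounds their Kullback–Leibler divergence by $\epsilon^2w^2/8$. The expected number of points is at most $3m$, so the total divergence is at most $m\epsilon^2w^2=o(1)$. By Pinsker's inequality, the laws of $m$ samples under the two hypotheses are at total variation distance $o(1)$.

**Realization as truncated regression.** Let $a=(1,U,\varepsilon_3,\dots,\varepsilon_n)$, where the $\varepsilon_i$ are independent random signs. These features satisfy the sub-Gaussian condition with $K=3$. For a large number $\Gamma$, let $x^*=(h\epsilon,\Gamma,0,\dots,0)$, so that $y=\Gamma U+Z$ with $Z\sim Q_h$.

To form $S$, start from $\mathbb R$. For each atom with label $u$ and bin $I$, remove the window $[\Gamma u-\sqrt\Gamma,\Gamma u+\sqrt\Gamma]$ except for its subinterval $\Gamma u+I$. Each atom adds at most two intervals to $S$, so a good configuration gives at most $r$ intervals.

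Fix a configuration and let $\Gamma\to\infty$. The windows become disjoint. The probability that the uniform component hits a window tends to zero, as does the probability that a response from an atom leaves its own window. Thus the survival probability converges to that of the idealized experiment, and the law of the surviving $(U,y-\Gamma U)$ converges in total variation. For a good configuration, the limiting second moment matrix of $(1,U)$ is at least $\frac12\mathrm{diag}(1,1/3)\succeq I/6$. The random signs are unaffected by truncation.

The change of variables $y\mapsto y-\Gamma U$ does not depend on $h$. By dominated convergence, we can fix one $\Gamma$ with two properties:

- under each hypothesis, with probability at least $0.9$, the instance has at most $r$ intervals and satisfies the assumptions with $\alpha=1/3$, $K=3$ and $\rho=1/7$;
- the laws of $m$ samples under the two hypotheses are at total variation distance at most $0.1$.

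The two values of $x^*$ are at distance $\epsilon$. Under one of the hypotheses, any estimator therefore has error at least $\epsilon/2$ with probability at least $0.45$. Instances that violate the assumptions account for at most $0.1$ of this probability. So on some valid instance, the error is at least $\epsilon/2$ with probability at least $1/3$. ∎
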